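# Identifying the Objective of a Generic Mixed-Integer Program with Complete Recourse from Its Optimal Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the optimal solutions of a mixed-integer program (MIP) for all right-hand sides, we ask which objectives are inverse-feasible for all of them. For pure linear and pure integer programs with integer data, these objectives generically form a full-dimensional cone. For an equality-constrained MIP with finite value, complete recourse, and continuous columns in general position, we prove that almost every objective behaves differently. If even one integer variable is ever positive at an optimum, then the coefficients of all variables that are ever positive at an optimum are determined, up to scaling and adding multiples of the constraint rows. If this covers every variable, then $T$ exact observations from a sufficiently spread-out density recover the objective with error of order $1/T$, which is best possible.

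*Keywords:* Inverse optimization, Mixed-integer programming, Identifiability, Value functions.

## 1. Introduction

Given the constraint matrices of a mixed-integer program (MIP) and its optimal solutions as the right-hand side varies, the *identification problem* is to determine the objective. Each solution confines the objective to an inverse-feasible region, so the problem is to describe the intersection of these regions. The solutions cannot reveal a positive scale factor or, for equality constraints, an added combination of the rows. Call a variable *used* if it is positive in some optimal solution. The coefficient of an unused variable can only be bounded from above. We ask whether anything else stays hidden.

Ahuja and Orlin [1] treated inverse linear programs (LPs) by duality. Schaefer [11] described the inverse-feasible region of one solution of an integer program. Lamperski and Schaefer [8] did so for MIPs by splitting the value function into integer and continuous parts, and that splitting is our starting point. Bodur, Chan and Zhu [3] and Kitaoka [7] gave algorithms that find an objective consistent with several MIP solutions. For convex programs, Aswani, Shen and Siddiq [2] recovered the true parameters under an assumption of identifiability.

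In the pure cases, identification fails. With integer data, optimality depends only on the signs of the objective on a finite test set [5]. Sturmfels and Thomas [13] described the resulting finitely many classes of equivalent objectives as normal cones. Thus almost every objective is indistinguishable from all objectives near it.

Mixing the two kinds of variables changes this. For $0<c<h$, consider
$$\max\{cx+hy:\ x+y\le 1+s,\ y\le 1,\ x\in\mathbb Z_+,\ y\ge0\}.$$
As $s$ runs from $0$ to $1$, the optimal $x$ changes at $s=1-c/h$, which reveals $c/h$ exactly. The same mechanism underlies identification in discrete choice models [9]. In a general MIP, a change of solution reveals one indifference relation, up to its own scale factor, and most indifference relations are hidden by better solutions. The difficulty is to show that the visible relations force a single scale factor.

In Section 2 we fix our assumptions and study ties between optimal solutions. In Section 3 we characterize the intersection of the inverse-feasible regions by one linear constraint per variable. We assume a finite value, complete recourse, generic objective coefficients for the integer variables, and at least one used integer variable. The result then covers three classes:

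- arbitrary integer columns, with continuous columns in general position and almost every objective;
- an arbitrary continuous part, with almost every matrix of integer columns;
- simple recourse, with used integer columns that connect the rows.

An example shows that some condition on the matrices is necessary; we do not classify all matrices. We also obtain a sufficient condition for identification in the nonnegative model of [8], which lacks complete recourse. In Section 4 we find the rate of recovery from exact random observations, when all variables are used and the continuous part is nondegenerate.

## 2. Definitions and Preliminary Results

Let $A\in\mathbb R^{m\times n}$, with $n\ge1$, and $G\in\mathbb R^{m\times p}$ have columns $a_j$ and $g_k$. For $d=(c,h)$ and $b\in\mathbb R^m$, define $MIP(d,b)$ and its value function by
$$z(b)=\max\{c^Tx+h^Ty:\ Ax+Gy=b,\ x\in\mathbb Z^n_+,\ y\in\mathbb R^p_+\}.\tag{1}$$
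The *inverse-feasible region* $D^*(b,w)$ of a feasible solution $w=(x,y)$ is the set of $d'\in\mathbb R^{n+p}$ for which $w$ is optimal for $MIP(d',b)$. We study
$$D^\infty(d)=\bigcap\{D^*(b,w):\ b\in\mathbb R^m,\ w\text{ optimal for }MIP(d,b)\}.$$

Let
$$Q=\{\pi:G^T\pi\ge h\},\qquad Q_0=\{\pi\in Q:A^T\pi\ge c\}.$$
Let $K_0$ be the field generated by the entries of $G$ and $h$, and let $K$ be generated by $K_0$ and the entries of $A$. Unless stated otherwise, we assume the following.

- **(A1)** *Complete recourse:* $\{Gy:y\ge0\}=\mathbb R^m$.
- **(A2)** *Finite value:* $Q_0\neq\emptyset$.
- **(A3)** *Generic $c$:* $u^Tc\notin K$ for every nonzero $u\in K^n$.

Assumption (A3) excludes only countably many hyperplanes of vectors $c$. By (A1) and (A2), $Q$ is a nonempty polytope. Its vertex set $\Pi$ lies in $K_0^m$, and
$$z_{LP}(\beta):=\max\{h^Ty:Gy=\beta,\ y\ge0\}=\min_{v\in\Pi}v^T\beta.$$

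Given (A1), assumption (A2) is necessary for $z$ to be finite anywhere. If $Q$ is empty, the continuous part is unbounded. If only $Q_0$ is empty, the minimax theorem gives $u\ge0$ with $c^Tu+z_{LP}(-Au)>0$, and $x=\lfloor tu\rfloor$ has unbounded value as $t\to\infty$.

For $v\in\Pi$, let $B_v=\{k:v^Tg_k=h_k\}$. The columns indexed by $B_v$ generate the full-dimensional cone $N(v)=\{\beta:v^T\beta=z_{LP}(\beta)\}$. Define
$$\ell_{x,v}(b)=c^Tx+v^T(b-Ax),\qquad f(x,b)=\min_{v\in\Pi}\ell_{x,v}(b).$$
As in [8, 10], we have $z(b)=\max_{x\in\mathbb Z^n_+}f(x,b)$. We call the maximizers *optimal at $b$*.

**Lemma 1.**

*(a) Every face of $Q$ that meets $Q_0$ contains a point $\pi$ with $A^T\pi>c$.*

*(b) The maximum in (1) is attained, $z$ is Lipschitz, and only finitely many $x$ are optimal as $b$ ranges over a bounded set.*

*(c) If $x\ne x'$, then $\ell_{x,v}(b)\neq\ell_{x',v'}(b)$ whenever $v=v'$ or $b\in K^m$.*

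*(d) Only $x=0$ is optimal near $b=0$. If $x_j$ is used, then $z(a_j)=c_j$, and only $x=e_j$ is optimal near $a_j$.*

*Proof.* For a face $F$ that meets $Q_0$, the LP
$$\max\{t:\pi\in F,\ a_j^T\pi-t\ge c_j\text{ for all }j\}$$
has nonnegative value. A basic dual solution expresses this value as $\alpha-u^Tc$, where $\alpha\in K$, $u\in K^n$ and $\sum_ju_j=1$. By (A3) the value is nonzero, which proves (a).

With such a $\pi$,
$$f(x,b)\le(c-A^T\pi)^Tx+\pi^Tb.\tag{2}$$
The functions $f(x,\cdot)$ are uniformly Lipschitz, so (b) follows by comparing (2) with $f(0,b)$. Equality in (c) would put $c^T(x-x')$ in $K$.

By (2), $z(0)=0$. If $x_j>0$ in an optimal solution, then $(e_j,0)$ is optimal for $MIP(d,a_j)$, since otherwise one unit of $x_j$ could be replaced by a better solution. Uniqueness at $0$ and at $a_j$ follows from (c), and it extends to neighborhoods by (b). $\square$

A pair $(x,v)$ is *active at $b$* if $x$ is optimal at $b$ and $b-Ax\in N(v)$. By Lemma 1(c), distinct active pairs have distinct vertices. By Lemma 1(b), every pair active at a point sufficiently near $b$ is active at $b$. Hence, near $b$, the maximum over $x$ and the minimum over $v$ may be restricted to the pairs active at $b$.

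We call $b$ a *tie* if more than one $x$ is optimal at $b$. A *switch* is a tie with exactly two active pairs, $(x,v)$ and $(x',v')$. Near a switch, $z=\max\{\ell_{x,v},\ell_{x',v'}\}$, and the switches fill a relatively open piece of a hyperplane with normal $v-v'$.

No three vertices of $Q$ are collinear. Therefore the points with three or more active pairs lie in countably many affine subspaces of codimension two.

A *chord* of a polyhedron is a segment that joins two of its vertices. We consider three alternative conditions.

- **(C1)** No two distinct chords of $Q$ are parallel.
- **(C2)** The entries of $A$ are linearly independent over $K_0$.
- **(C3)** $G=[I_m\ \ {-I_m}]$, the box $Q$ is full-dimensional, and the rows cannot be split into two nonempty sets so that each used integer column is supported in one of them.

For any $G$ and $h$, condition (C2) holds for almost every $A$. The next lemma gives (C1) and does not need (A1)–(A3).

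**Lemma 2.** *If every $m$ columns of $G$ are linearly independent, then (C1) holds for all $h$ outside a null set. This set is invariant under adding combinations of the rows of $G$.*

*Proof.* For a set $\sigma$ of $m$ column indices, let $v_\sigma(h)$ solve $g_k^Tv=h_k$ for $k\in\sigma$. Every vertex of $Q$ has this form. For $\sigma\ne\tau$, the linear map $S_{\sigma\tau}h=v_\sigma(h)-v_\tau(h)$ has image $\{g_k:k\in\sigma\cap\tau\}^\perp$.

Linear dependence of $S_{\sigma\tau}h$ and $S_{\sigma'\tau'}h$ is a polynomial condition on $h$. Discard the solution sets of all such conditions that do not hold identically. Their union is null and has the stated invariance.

Suppose that two chords are parallel for a remaining $h$. The corresponding maps are then pointwise dependent, so they have the same image. By general position, $\sigma\cap\tau=\sigma'\cap\tau'=:\omega$.

**Case 1** If $|\omega|=m-1$, then all four vertices lie on the line where the constraints in $\omega$ are tight. The chords coincide.

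**Case 2** If $|\omega|<m-1$, then both maps have rank at least two, and pointwise dependence makes them proportional. For $k\in\sigma\setminus\tau$, the vector $S_{\sigma\tau}e_k$ is a nonzero normal to the columns in $\sigma\setminus\{k\}$. Thus $S_{\sigma'\tau'}e_k\neq0$, and $k$ lies in exactly one of $\sigma'$ and $\tau'$, say $\sigma'$. The columns in $\sigma\setminus\{k\}$ and in $\sigma'\setminus\{k\}$ then span the same hyperplane, so $\sigma=\sigma'$. Likewise $\tau\in\{\sigma',\tau'\}$, and the chords coincide. $\square$

**Proposition 3.** *Assume (C1) or (C2). There is a countable union $E$ of affine subspaces of codimension three such that every tie outside $E$ has at most three active pairs.*

*Proof.* Let $E$ be the union of the sets $\{b:\ell_{x^1,v^1}(b)=\dots=\ell_{x^4,v^4}(b)\}$ over all quadruples of pairs with affinely independent vertices. If $m\le2$, then $E$ is empty.

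Suppose that four pairs $(x^i,v^i)$ are active at a tie $b\notin E$. We may choose them so that the $x^i$ are not all equal. The $v^i$ form a planar convex quadrilateral. They have an affine dependence $\alpha\in K_0^4$, unique up to scale, with no zero entry. From $\sum_i\alpha_i\ell_{x^i,v^i}(b)=0$ and (A3), we obtain
$$\sum_i\alpha_ix^i=0,\qquad\sum_i\alpha_i(v^i)^TAx^i=0.\tag{3}$$

**Case 1** Assume (C2). The second equation gives $\sum_i\alpha_iv^i(x^i)^T=0$. For every $j$, the vector $(\alpha_ix^i_j)_i$ is therefore an affine dependence of the $v^i$, and hence a multiple of $\alpha$. So all $x^i$ are equal, a contradiction.

**Case 2** Assume (C1). We first show that no integer point $x$ is a convex combination of other points that are optimal at $b$. Otherwise, choose $v$ with $\ell_{x,v}(b)=f(x,b)\le z(b)$. The affine function $u\mapsto\ell_{u,v}(b)$ is at least $z(b)$ at each optimal point. It therefore equals $z(b)$ at $x$ and at every point with positive weight in the combination, contrary to Lemma 1(c).

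By (3), $x^i=\varphi(v^i)$ for a nonconstant affine map $\varphi$ on the plane of the $v^i$. If $\varphi$ has rank one, the $x^i$ are collinear and so take only two values. The four vertices then lie on two parallel lines, two on each, contrary to (C1).

If $\varphi$ has rank two, the $x^i$ form a convex quadrilateral that contains no other integer point. Every three of them form an empty triangle in the same planar lattice, so these four triangles have equal area. Thus the $x^i$ form a parallelogram. So do the $v^i$, again contrary to (C1). $\square$

## 3. Characterizing the Objectives That Are Always Inverse-Feasible

Two vertices of $Q$ are *linked* if they are adjacent or are the two vertices of a switch. A *redrawing* is a family $(\pi_v)_{v\in\Pi}$ of vectors in $\mathbb R^m$ such that
$$\pi_v-\pi_{v'}=\lambda_{vv'}(v-v')\quad\text{for all linked }v,v',$$
with real factors $\lambda_{vv'}$. If three vertices are pairwise linked, then their three factors agree, because the vertices are not collinear.

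This use of triangles comes from the theory of indecomposable polytopes [6, 12]. The edges of $Q$ alone usually allow many redrawings. We show that the switches remove all but the trivial ones.

**Proposition 4.** *Assume that some integer variable is used and that one of (C1)–(C3) holds. Then every redrawing has the form $\pi_v=\mu v+\theta$, with $\mu\in\mathbb R$ and $\theta\in\mathbb R^m$.*

*Proof.* The polytope $Q$ has at least two vertices. Otherwise, Lemma 1(a) would make $x=0$ the only optimal point at every $b$. Assume first that (C1) or (C2) holds.

*Step 1: each tie outside $E$ has a single factor.* This is clear at a switch. Suppose that three pairs $(x^i,v^i)$ are active, with affine functions $\ell_i$. The gradients of $\ell_1-\ell_3$ and $\ell_2-\ell_3$ are independent.

If the $x^i$ are distinct, then locally $z=\max_i\ell_i$, and every two of the pairs form a switch nearby. If $x^1=x^2\ne x^3$, then locally $z=\max\{\min\{\ell_1,\ell_2\},\ell_3\}$. Nearby points with $\ell_1=\ell_3<\ell_2$ or $\ell_2=\ell_3<\ell_1$ are switches. Moreover, $v^1$ and $v^2$ are the only vertices that minimize $v^T(b-Ax^1)$, so they are adjacent.

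In both cases the three vertices are pairwise linked. Write $\lambda(b)$ for their common factor. Since active sets can only shrink near a given point, $\lambda$ is locally constant on the ties outside $E$.

*Step 2: each vertex has a connected family of ties.* Fix $v\in\Pi$. If $v\notin Q_0$, let $x=0$ and $\tilde x=e_j$, where $c_j>v^Ta_j$. If $v\in Q_0$, let $x=e_j$ and $\tilde x=0$, where $x_j$ is used. In either case, Lemma 1(d) and (A3) show that only $x$ is optimal near $Ax$, and that
$$(c-A^Tv)^T(\tilde x-x)>0.\tag{4}$$

For $r\in N(v)$ and $x'\ne x$, the function
$$t\mapsto f(x',Ax+tr)-f(x,Ax+tr)=\min_{u\in\Pi}(\ell_{x',u}-\ell_{x,v})(Ax+tr)$$
is nondecreasing on $t\ge0$, because $(u-v)^Tr\ge0$. It cannot vanish on an interval. If it did, one of its affine pieces would vanish at $t=0$, contrary to Lemma 1(c).

Hence there is $\tau(r)\in(0,\infty]$ such that $x$ is the only optimal point at $Ax+tr$ for $t<\tau(r)$, and $x$ is not optimal for $t>\tau(r)$. Both are open conditions on the right-hand side, so $\tau:N(v)\to(0,\infty]$ is continuous. When $\tau(r)$ is finite, the point
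$$\beta(r)=Ax+\tau(r)r$$
is a tie. If $r$ is interior to $N(v)$, then $tr-A(\tilde x-x)\in N(v)$ for large $t$, so (4) shows that $\tau(r)$ is finite.

Call $r$ *good* if it avoids the linear span of $E'-Ax$ for each affine subspace $E'$ that makes up $E$. These countably many spans have codimension at least two. Thus the good points in the interior of $N(v)$ are dense and path-connected, and $\beta$ maps them outside $E$. By Step 1, $\lambda(\beta(r))$ takes a single value $\lambda_v$ on them.

*Step 3: every edge $[v,v']$ has factor $\lambda_v$.* Choose a good $r$ in the relative interior of the $(m-1)$-dimensional cone $N(v)\cap N(v')$. The vertices that minimize $u^Tr$ are exactly $v$ and $v'$.

**Case 1** If $\tau(r)<\infty$, then $\beta(r)$ is a tie outside $E$ at which $(x,v)$ and $(x,v')$ are active. So $\lambda_{vv'}=\lambda(\beta(r))$. Approaching $r$ by good interior points gives $\lambda_{vv'}=\lambda_v$.

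**Case 2** If $\tau(r)=\infty$, compare $x$ with $x+u$ at $Ax+tr$ for large $t$. This gives
$$\min_{\pi\in[v,v']}(c-A^T\pi)^Tu\le0$$
for all $u\in\mathbb Z^n_+$, and hence for all $u\in\mathbb R^n_+$. By the minimax theorem, the edge meets $Q_0$. By Lemma 1(a), it contains a point $\pi$ with $A^T\pi>c$.

Take a bounded ball of vectors $s$ for which both $s$ and $s-A(\tilde x-x)$ are interior to $N(v)$. For each positive integer $i$, choose $s^i$ in this ball so that $r^i=r+s^i/i$ is good. By (4), $\tau(r^i)<i$. By continuity, $\tau(r^i)\to\infty$. Therefore
$$\beta(r^i)=Ax+t_ir+\bar s^i,$$
where $t_i\to\infty$ and the $\bar s^i$ are bounded.

If $x'$ is optimal at $\beta(r^i)$, then (2) and $\pi^Tr=v^Tr$ give
$$(c-A^T\pi)^T(x'-x)\ge(v-\pi)^T\bar s^i.$$
So $x'$ is bounded independently of $i$, and $\beta(r^i)-Ax'=t_ir+O(1)$. For large $i$, only $v$ and $v'$ can occur in active pairs at this tie. Hence $\lambda_v=\lambda(\beta(r^i))=\lambda_{vv'}$.

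The graph of $Q$ is connected, so all edges have the same factor $\mu$, and $\pi_v-\mu v$ is constant.

It remains to treat (C3). Along an edge of the box $Q$ in direction $e_i$, only the $i$th coordinate of $\pi_v$ changes. Thus $(\pi_v)_i=\mu_iv_i+\theta_i$ for some numbers $\mu_i$ and $\theta_i$. Let $R=\{i:\mu_i=\mu_1\}$, and suppose that its complement $\bar R$ is nonempty. For linked vertices, $v-v'$ is supported in $R$ or in $\bar R$.

Fix $u$ supported in $\bar R$. For almost every $b$, each point of the segment $[b,b+u]$ has a single active pair, except for finitely many interior points. At each of these, two linked vertices are active and $(v-v')^Tu\ne0$. So the $R$-coordinates of $\nabla z$ agree at $b$ and at $b+u$. Since $z$ is Lipschitz, $z(b+u)-z(b)$ does not depend on the $R$-coordinates of $b$. Consequently, $z(u'+u)=z(u')+z(u)$ whenever $u'$ is supported in $R$.

By (C3), some used column splits in this way as $a_j=u'+u$, with both parts nonzero. Optimal solutions for $u'$ and $u$ add up to an optimal solution for $a_j$. The latter is $(e_j,0)$, by Lemma 1(d) and because $Q$ is full-dimensional. One of the two summands must then be zero, a contradiction. Hence all $\mu_i$ are equal. $\square$

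Call $d'=(c',h')$ *compatible* with $d$ if there are vectors $\pi_v$ such that
$$\pi_v^Tg_k=h'_k\quad\text{for all }v\in\Pi,\ k\in B_v,\tag{5a}$$
$$c'^Tx+\pi_v^T(b-Ax)=c'^Tx'+\pi_{v'}^T(b-Ax')\tag{5b}$$
at every switch $b$ with active pairs $(x,v)$ and $(x',v')$.

**Corollary 5.** *Under the assumptions of Proposition 4, if $d'$ is compatible with $d$, then $\pi_v=\mu v+\theta$ for some $\mu$ and $\theta$, and $d'$ agrees with $\mu d+[A\ G]^T\theta$ on all used variables.*

*Proof.* For adjacent vertices, the columns in $B_v\cap B_{v'}$ span $(v-v')^\perp$. At a switch, (5b) holds on an open piece of a hyperplane with normal $v-v'$. So (5a) and (5b) make $(\pi_v)$ a redrawing, and $\pi_v=\mu v+\theta$. Each used continuous variable belongs to some $B_v$, so (5a) gives its coefficient.

Let $\gamma=c'-\mu c-A^T\theta$. By (5b), $\gamma^Tx=\gamma^Tx'$ at every switch. If $x_j$ is used, join a point near $0$ to a point near $a_j$ by a segment on which at most two pairs are ever active. The value of $\gamma^Tx$ at optimal $x$ is well defined and locally constant on this segment. By Lemma 1(d), $\gamma_j=0$. $\square$

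**Theorem 6.** *Assume (A1)–(A3) and one of (C1)–(C3), and suppose that some integer variable is used. Then $(c',h')\in D^\infty(d)$ if and only if there are $\mu\ge0$ and $\theta\in\mathbb R^m$ such that*
$$c'_j=\mu c_j+\theta^Ta_j\quad\text{if }x_j\text{ is used},\tag{6a}$$
$$h'_k=\mu h_k+\theta^Tg_k\quad\text{if }y_k\text{ is used},\tag{6b}$$
$$c'_j\le\mu z(a_j)+\theta^Ta_j\quad\text{if }x_j\text{ is unused},\tag{6c}$$
$$h'_k\le\mu z_{LP}(g_k)+\theta^Tg_k\quad\text{if }y_k\text{ is unused}.\tag{6d}$$
*In that case, the value function of $(c',h')$ is $\mu z(b)+\theta^Tb$.*

*Proof.* Sufficiency: For used variables, $c_j=z(a_j)$ and $h_k=z_{LP}(g_k)$. Since $z$ is superadditive and $z_{LP}\le z$, every solution that is feasible for $b$ satisfies
$$c'^Tx+h'^Ty\le\mu\Big(\sum_jz(a_j)x_j+\sum_kz_{LP}(y_kg_k)\Big)+\theta^Tb\le\mu z(b)+\theta^Tb.$$
An optimal solution of $MIP(d,b)$ involves only used variables, so it attains this bound.

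Necessity: Let $d'\in D^\infty(d)$ and $v\in\Pi$. Take a small $y\ge0$ with support $B_v$. By Lemma 1(d), $(0,y)$ is optimal for $d$ at $Gy$, and hence for $d'$. LP duality gives a vector $\pi_v$ that satisfies (5a) and $G^T\pi_v\ge h'$. At a switch, the solutions belonging to both active pairs are optimal for $d'$, which gives (5b). Corollary 5 now yields (6a) and (6b).

For distinct vertices $v,v'$, choose $k\in B_v\setminus B_{v'}$. Then $(v'-v)^Tg_k>0$ and $(\pi_{v'}-\pi_v)^Tg_k\ge0$, so $\mu\ge0$. The inequalities $G^T\pi_v\ge h'$ give (6d). Finally, an optimal solution of $MIP(d,a_j)$ has $d'$-value $\mu z(a_j)+\theta^Ta_j$. Comparing it with $(e_j,0)$ gives (6c). $\square$

The connectivity requirement in (C3) is necessary, since independent blocks can be scaled separately. For general $G$, having no such blocks is not enough. Let
$$A=\begin{pmatrix}1\\0\end{pmatrix},\qquad G=\begin{pmatrix}1&-1&1&0\\0&0&1&-1\end{pmatrix},\qquad h=-(1,1,1,1),$$
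and let $c\in(-1,1)$ be irrational. Then (A1)–(A3) hold, $Q$ is a trapezoid, and all variables are used. Every feasible solution has $y_3+y_4\ge|b_2|$, and every optimal solution attains equality. Lowering $h_3$ and $h_4$ by the same amount therefore preserves all optimal solutions, but the resulting objective does not satisfy (6).

We now turn to the model of [8], with constraints $Ax+Gy\le b$, nonnegative integer matrices, and $b\in\mathbb R^m_+$. Add slack variables, whose objective coefficients are known to be zero. A variable *accompanies* $y_k$ if it is positive in a solution that remains optimal, for its own right-hand side, when $y_k$ is increased by any $t\ge0$.

**Corollary 7.** *In this model, let $m\ge2$, and let every square submatrix of $G$ be nonsingular. For almost every $d$, if all variables, including the slacks, accompany one variable $y_k$, then $D^\infty(d)=\{\mu d:\mu\ge0\}$.*

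*If $m\ge3$ and $0,a_1,\dots,a_n$ are distinct modulo the line spanned by $g_k$, then all variables accompany $y_k$ for a nonempty open set of positive objectives.*

*Proof.* Make $y_k$ free by adding the column $-g_k$ with coefficient $-h_k$. Since $g_k>0$, the new program satisfies (A1). For any objective, a solution is optimal in the new program exactly when increasing $y_k$ by every sufficiently large amount gives an optimal solution of the original program.

It follows that the new program satisfies (A2) and uses all variables. It also follows that every $d'\in D^\infty(d)$ preserves its optimal solutions. Its dual polytope is a face of $\{\pi\ge0:G^T\pi\ge h\}$. Lemma 2 applied to $[G\ I_m]$ gives (C1) for almost every $h$; the invariance in that lemma allows the slack coefficients to be fixed at zero. Almost every $c$ satisfies (A3). So Theorem 6 applies, and (6b) for the slacks forces $\theta=0$.

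For the second claim, let $P$ be the orthogonal projection onto $g_k^\perp$, and set $\pi^0_i=\|Pe_i\|$. Give each continuous or slack column $g$ the coefficient $g^T\pi^0-\|Pg\|$, and set $c_j=a_j^T\pi^0-\varepsilon$. These coefficients are zero for the slacks. For small $\varepsilon>0$, all the others are positive. With $y_k$ free, the program is equivalent to
$$\min\Big\{\varepsilon\sum_jx_j+\sum_{g\ne g_k}\|Pg\|y_g:\ PAx+\sum_{g\ne g_k}y_gPg=Pb\Big\}$$
over nonnegative variables with $x$ integer.

Since $m\ge3$, the vectors $Pg$ are nonzero and pairwise nonparallel. By the strict triangle inequality, a small amount of any one continuous variable is uniquely optimal for its right-hand side. The solution $(e_j,0)$ is also uniquely optimal once $\varepsilon$ is less than all distances between $0,Pa_1,\dots,Pa_n$. All costs in the displayed program are positive, so only finitely many integer parts and basic solutions compete. These strict comparisons therefore survive small changes of $d$. $\square$

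## 4. Recovery from Finitely Many Observations

Let $\mathcal N$ be the kernel of $[A\ G]$. To remove the undetectable changes, we represent $d$ by its orthogonal projection $\bar d$ onto $\mathcal N$, scaled to unit length. This projection is nonzero when $Q$ has more than one vertex. Given optimal solutions $w^t$ of $MIP(d,b^t)$ for $t=1,\dots,T$, let $D_T$ be the set of unit vectors in $\mathcal N\cap\bigcap_tD^*(b^t,w^t)$.

**Theorem 8.** *In addition to the assumptions of Theorem 6, suppose that all variables are used and that $|B_v|=m$ for every vertex $v$. There is a ball $U\subset\mathbb R^m$ with the following property. Let the $b^t$ be independent, with a common bounded density that has bounded support and is bounded away from zero on $U$. Then there are $C,\kappa>0$, depending on the program and the density, such that:*

*(a) For all $T\geq1$ and $\varepsilon>0$,*
$$\Pr\Big(\max_{d'\in D_T}\|d'-\bar d\|>\varepsilon\Big)\le Ce^{-\kappa\varepsilon T}.$$

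*(b) For every $T\ge1$, there is a normalized objective at distance at least $\kappa/T$ from $\bar d$ that produces the same $T$ optimal solutions with probability at least $1/2$.*

*Proof.* Near a switch, the two active pairs determine feasible solutions $w(b)$ and $w'(b)$ that are affine in $b$. Let $\delta(b)=w(b)-w'(b)\in\mathcal N$. The unique optimal solution is $w(b)$ where $d^T\delta(b)>0$, and $w'(b)$ where $d^T\delta(b)<0$.

Since $|B_v|=m$, system (5a) is solvable for every $h'$. Condition (5b) then says that $d'^T\delta(b)=0$ at every switch. By Corollary 5, the vectors $\delta(b)$ at the switches span $\mathcal N\cap d^\perp$. Choose finitely many switches whose vectors $\delta^1,\dots,\delta^q$ form a basis of this space, and let $U$ contain these switches in its interior.

For (a), use affine coordinates $(s,u)\in\mathbb R\times\mathbb R^{m-1}$ centered at the $i$th chosen switch, with $s=\bar d^T\delta(b)$. Fix a small $\rho>0$, and let $0<\eta\le\rho$. Split the box $|s|\le\eta$, $\|u\|_\infty\le\rho$ into its $2^m$ open orthants. Each has probability at least a constant times $\eta$. At the first switch, also take the fixed box $\rho/2\le s\le\rho$, $\|u\|_\infty\le\rho$. Except with probability $C_1e^{-\kappa_1\eta T}$, all these sets contain a sample.

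Assume that they do, and let $d'\in D_T$. Every sample with $s>0$ gives $d'^T\delta(b)\ge0$. Such samples occur in every orthant of the $u$-coordinates, so a convex combination of them has $u=0$ and $0<s\le\eta$. Since $\delta$ is affine, $d'^T\delta^i\ge-O(\eta)$. The samples with $s<0$ likewise give $d'^T\delta^i\le O(\eta)$.

Hence $d'$ is within $O(\eta)$ of $\bar d$ or of $-\bar d$. For small $\eta$, the sample in the fixed box excludes $-\bar d$. This proves (a) for small $\varepsilon$. Distances between unit vectors are at most $2$, so decreasing $\kappa$ covers all $\varepsilon$.

For (b), replace $c$ by $c+\eta e_1$, with $\eta>0$ small. By (2), a fixed finite set contains every $x$ that is optimal for either objective on the support of the density. The optimal solution is unique and unchanged unless $|\ell_{x,v}(b)-\ell_{x',v'}(b)|=O(\eta)$ for distinct $x,x'$ in this set and some $v,v'$. These are finitely many nonzero affine functions, so this event has probability $O(\eta)$. If $\eta$ is a small enough constant divided by $T$, all $T$ solutions agree with probability at least $1/2$.

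It remains to check that the normalized objective moves by order $\eta$. This could fail only if $(e_1,0)=\alpha d+[A\ G]^T\theta$ for some $\alpha$ and $\theta$. If $\alpha\ne0$, then $h$ lies in the row space of $G$, and (A1) makes $Q$ a single point. If $\alpha=0$, then $\theta=0$. Both are impossible. $\square$

Thus every objective that fits the observations has error of order $1/T$. By (b), no estimator attains a smaller order uniformly near $d$.

Although (A3) and (C2) are irrationality conditions, the conclusion they give is stable and so extends to rational data.

**Corollary 9.** *If $(A,G,d)$ satisfies the assumptions of Theorem 8, then every sufficiently close triple $(\tilde A,\tilde G,\tilde d)$, rational or not, has*
$$D^\infty(\tilde d)=\{\mu\tilde d+[\tilde A\ \tilde G]^T\theta:\ \mu\ge0,\ \theta\in\mathbb R^m\}.$$

*Proof.* Complete recourse and the bases $B_v$ persist under small perturbations. Since $Q$ is full-dimensional, Lemma 1(a) gives a point that satisfies all constraints of $Q_0$ strictly. So (2) bounds the optimal $x$ uniformly on bounded sets of right-hand sides.

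Each switch chosen in the preceding proof is a zero of a nonconstant affine function, and all other comparisons there are strict. It therefore persists. The perturbed vectors $\delta^i$ stay independent, and so they span $\ker[\tilde A\ \tilde G]\cap\tilde d^\perp$. Every member of $D^\infty(\tilde d)$ is orthogonal to them, and hence has the stated form for some real $\mu$. A right-hand side on one side of a switch forces $\mu\ge0$. The reverse inclusion is immediate. $\square$
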